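# Minimal Coherence of Partial DCT Matrices at a Fixed Sampling Ratio

Claude

*Autonomous unpublished manuscript*

***Abstract*—A signal of length $N$ that is sparse in the discrete cosine transform (DCT) domain can be recovered from $M$ samples if the partial DCT matrix has a small coherence. This paper asks how small the coherence can be made by the choice of the sample positions. For the DCT-II with $N\ge7$, $1\le M<N$, and columns scaled to unit mean energy, the coherence always exceeds $\sqrt2$ times the Welch bound. The main result is that this factor is sharp. If $N\to\infty$ through all integers and $M/N\to\rho\in(0,1)$, the minimal coherence is asymptotic to $\sqrt2$ times the Welch bound. Under the same assumptions, the minimal coherence of the DCT-IV is asymptotic to the Welch bound itself. Both limits also hold for unit-norm columns. The upper bounds follow from the existence of symmetric sampling patterns with an asymptotically minimal spectral peak. No rate of convergence is obtained.**

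***Index Terms*—Coherence, compressed sensing, discrete cosine transform, sampling patterns, Welch bound.**

## I. Introduction

Compressive sensing recovers a signal with few nonzero transform coefficients from an incomplete set of its samples. The simplest guarantee uses the coherence $\mu$ of the measurement matrix. For unit-norm columns, every $K$-sparse signal is recovered if $K<\frac12(1+1/\mu)$ [2]. The coherence of $N$ unit vectors in dimension $M$ is at least the Welch bound [3],

$$\mu_W=\sqrt{\frac{N-M}{M(N-1)}}. \tag{1}$$

A partial discrete Fourier transform (DFT) matrix attains (1) exactly when the sample positions form a difference set [4]. Other algebraic choices of positions give low coherence [5], [6]. A bound above (1) is known for two-dimensional Fourier sampling with a fixed number of samples per row [7].

In audio processing the DCT is often the better sparsity domain. Stanković and Brajović [1] analyzed partial DCT matrices and derived the coherence condition for them. They suggest choosing the positions so as to minimize $\mu$, with (1) as the reference value, and they remark that these matrices are not equiangular tight frames. They do not determine how far above (1) the minimum lies. To our knowledge, this question has not been studied.

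The closest earlier result is the recent construction by OpenAI of polynomials with $N$ coefficients $\pm1$ and maximum modulus $(1+o(1))\sqrt N$ on the unit circle [8]. Used as sampling patterns, these signs give $\mu\le(2+o(1))\mu_W$ for the DCT-II when $M/N\to1/2$ (Example 2).

We show that the correct factor is $\sqrt2$ for the DCT-II and $1$ for the DCT-IV, whenever $N\to\infty$ and $M/N$ tends to a number in $(0,1)$. The lower bounds are elementary. The upper bounds require a binary pattern whose *real* cosine sums, rather than its complex Fourier sums, have the smallest possible peak. Two tools come from [8]: a recursion for bounded trigonometric polynomials, which we extend to a coupled pair, and a rounding step. The main new step turns such a pair into a signal and its cosine transform, at every large length.

Section II fixes the notation. The DCT-II lower bound is derived in Section III. The sampling patterns are constructed in Section IV, and the minimal coherence is determined in Section V. Two proofs are placed in the appendices.

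## II. Basic Definitions

Let $\theta_n=\pi(2n+1)/(2N)$ for $0\le n<N$. The orthonormal DCT-II basis is

$$\varphi_0(n)=\sqrt{1/N},\qquad \varphi_k(n)=\sqrt{2/N}\cos(k\theta_n),\quad 1\le k<N.$$

The orthonormal DCT-IV basis is $\varphi_k(n)=\sqrt{2/N}\cos((k+\frac12)\theta_n)$, $0\le k<N$.

For a set $\mathbf M\subset\{0,\dots,N-1\}$ of $M$ available positions, put

$$R_{kl}=\frac NM\sum_{n\in\mathbf M}\varphi_k(n)\varphi_l(n),\qquad \mu=\max_{k\ne l}|R_{kl}|,\qquad \bar\mu=\max_{k\ne l}\frac{|R_{kl}|}{\sqrt{R_{kk}R_{ll}}}.$$

Here $\mu$ is the coherence used in [1, eq. (18)], for columns of unit mean energy. The coherence $\bar\mu$ refers to unit-norm columns and is defined when no column vanishes. Superscripts II and IV indicate the transform.

Both Gram matrices are determined by the sums

$$c_j=\frac1M\sum_{n\in\mathbf M}\cos(j\theta_n),\qquad c_0=1,\quad c_N=0,\quad c_{2N-j}=-c_j. \tag{2}$$

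The product formula for cosines gives

$$R^{\rm II}_{00}=1,\qquad R^{\rm II}_{0l}=\sqrt2\,c_l,\qquad R^{\rm II}_{kl}=c_{k-l}+c_{k+l}\quad(k,l\ge1), \tag{3}$$

$$R^{\rm IV}_{kl}=c_{k-l}+c_{k+l+1}. \tag{4}$$

Parseval's relation for the DCT-II of the indicator of $\mathbf M$ reads

$$\sum_{j=1}^{N-1}c_j^2=\frac{N-M}{2M}=\frac{N-1}{2}\,\mu_W^2. \tag{5}$$

We write $e(x)=\exp(2\pi ix)$ and $\mathbb T=\mathbb R/\mathbb Z$. Integrals over compact groups use the Haar probability measure. For $0<\rho<1$ we put $\sigma=\sqrt{\rho(1-\rho)}$.

## III. Arbitrary Set of Observations

**Theorem 1:** Let $N\ge7$ and $1\le M<N$. Every set of $M$ positions satisfies

$$\mu^{\rm II}>\sqrt2\,\mu_W. \tag{6}$$

If no column vanishes, then also $\bar\mu^{\rm II}>\sqrt2\,\mu_W/(1+\mu_W)$.

*Proof:* Write $\mu=\mu^{\rm II}$. Let $1\le i<j\le N-1$ have equal parity. By (2) and (3), the off-diagonal entries at

$$(k,l)=\Big(\frac{j+i}2,\frac{j-i}2\Big)\quad\text{and}\quad (k,l)=\Big(N-\frac{j-i}2,\,N-\frac{j+i}2\Big)$$

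are $c_i+c_j$ and $c_i-c_j$. Hence $|c_i|+|c_j|\le\mu$. The entries $R_{0j}$ give $|c_j|\le\mu/\sqrt2$ for $1\le j<N$.

Consider one parity class of $\{1,\dots,N-1\}$. It has $m\ge3$ elements. If all its values $|c_j|$ are at most $\mu/2$, their squares sum to at most $m\mu^2/4$. Otherwise the largest is $\mu/2+h$ with $0<h<\mu/4$, and the others are at most $\mu/2-h$. The sum of squares is then at most

$$\frac{m\mu^2}4-(m-2)\mu h+mh^2<\frac{m\mu^2}{4}.$$

Adding the two classes and using (5) gives $\mu^2\ge2\mu_W^2$. Equality requires $|c_j|=\mu/2>0$ for all $1\le j<N$.

To exclude equality, let $\omega=e(1/(4N))$. Since $2N+1$ is coprime to $4N$, the map $\omega\mapsto\omega^{2N+1}=-\omega$ defines an automorphism of $\mathbb Q(\omega)$. It sends $c_j$ to $(-1)^jc_j$. Applied to $c_1=\pm c_2$, it gives $c_1=0$, a contradiction. This proves (6).

Finally, $R_{kk}\le1+\mu/\sqrt2$ by (2) and (3). Thus $\bar\mu^{\rm II}\ge\mu/(1+\mu/\sqrt2)$, and the right side increases with $\mu$. ∎

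For $M\ge6$ we have $\mu_W\le1/\sqrt6<\sqrt2-1$. Therefore no partial DCT-II matrix with $6\le M<N$ becomes an equiangular tight frame after its columns are normalized.

*Example 1:* For $N=256$ and $M=128$, the value $\mu_W=0.0626$ leads in [1] to the condition $K<8.5$. Theorem 1 gives $\mu^{\rm II}>0.0885$ and $\bar\mu^{\rm II}>0.0833$. With either normalization, no choice of positions makes the coherence condition hold for $K\ge7$.

## IV. Symmetric Sampling Patterns

By (3) and (5), the bound (6) is approached if no $|c_j|$ is much larger than the root mean square value $\mu_W/\sqrt2$. We state the required construction for a general period $Q$, so that it serves both transforms. A signal or set in $\{0,\dots,Q-1\}$ is called *symmetric* if it is invariant under $n\mapsto Q-1-n$.

**Theorem 2:** Fix $0<\rho<1$. Let $Q\to\infty$, and let $J$ be even with $J/Q\to\rho$. There are symmetric sets $\mathbf S\subset\{0,\dots,Q-1\}$ of exactly $J$ elements such that

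$$\max_{1\le k<Q}\Big|\sum_{n\in\mathbf S}\cos\frac{\pi(2n+1)k}{Q}\Big|\le(\sigma+o(1))\sqrt Q. \tag{7}$$

For a symmetric set these sums have the magnitudes of its DFT coefficients. By Parseval's relation, the constant $\sigma$ cannot be reduced. The proof uses three lemmas.

### A. Two Polynomials With Equal Spectral Magnitudes

The polynomial $F$ below is a model of the centered sampling pattern, and $G$ is a model of its transform.

**Lemma 1:** Let $0<\rho<1$ and $\epsilon>0$. There exist $d\ge1$, a finite nonempty set $A\subset\mathbb Z^d\setminus\{0\}$ of vectors whose last nonzero coordinate is $1$, and polynomials on $\mathbb T^d$,

$$F(x)=2\operatorname{Re}\sum_{a\in A}\kappa_a e(a\cdot x),\qquad G(x)=2\operatorname{Re}\sum_{a\in A}m_a\kappa_a e(a\cdot x),\qquad |m_a|=1, \tag{8}$$

such that $-\rho\le F\le1-\rho$, $|G|\le\sigma$, and $\|F\|_2^2\ge\sigma^2-\epsilon$.

*Proof:* As in the one-function recursion of [8], we add one variable at a time. Start with $d=0$ and $F=G=0$. Suppose that a pair of the form (8) obeys the two pointwise bounds, and put

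$$u=(F+\rho)(1-\rho-F),\qquad u'=\sigma^2-G^2,\qquad \Delta=\sigma^2-\|F\|_2^2.$$

The factors of $u$ lie in $[0,1]$, and $2\sigma\le1$. Hence

$$0\le u\le\min(F+\rho,\,1-\rho-F)\le1,\qquad 0\le u'\le\sigma-|G|\le1. \tag{9}$$

Since $\int F=0$ and $\|F\|_2=\|G\|_2$, we have $\int u=\int u'=\Delta$. Averaging over translations gives $\vartheta\in\mathbb T^d$ for which $W(x)=u(x)u'(x+\vartheta)$ satisfies $\int W\ge\Delta^2$. Define

$$F_{\rm new}(x,x')=F(x)+W(x)\cos2\pi x',$$
$$G_{\rm new}(x,x')=G(x)+W(x-\vartheta)\cos2\pi x'.$$

We have $0\le W(x)\le u(x)$ and $0\le W(x-\vartheta)\le u'(x)$, so (9) preserves both bounds. The added frequencies have the form $(a',1)$, and their two coefficients differ by the factor $e(-a'\cdot\vartheta)$. Thus the form (8) is preserved too. Finally,

$$0\le\Delta_{\rm new}=\Delta-\tfrac12\|W\|_2^2\le\Delta-\tfrac12\Delta^4,$$

so $\Delta\to0$ under iteration. ∎

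### B. Transfer to a Signal of Arbitrary Length

For a signal $f$ on $\{0,\dots,Q-1\}$, put

$$\mathcal Cf(k)=\frac1{\sqrt Q}\sum_{n=0}^{Q-1}f(n)\cos\frac{\pi(2n+1)k}{Q}.$$

A constant signal has $\mathcal Cf(k)=0$ for $1\le k<Q$.

**Lemma 2:** Let $F,G$ be a pair given by Lemma 1, and let $\epsilon>0$. For every sufficiently large integer $Q$ there is a symmetric signal $f$ with values in $[-\rho,1-\rho]$ such that

$$\max_{0\le k<Q}|\mathcal Cf(k)|\le\|G\|_\infty+\epsilon,\qquad \frac1Q\sum_nf(n)^2\ge\|F\|_2^2-\epsilon.$$

This is the main step, and it is proved in Appendix A. It is motivated by the DFT of prime length. That transform maps a nontrivial multiplicative character to its conjugate times a Gauss sum, and suitable families of Gauss sums have independent phases [9], [10]. Our proof obtains similar behavior at an arbitrary length from windowed quadratic phases.

### C. Rounding to Sample Positions

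**Lemma 3:** Let $\mathbf B$ have $Q$ rows, at most $Q$ columns, and entries in $[-1,1]$. Let $h$ have entries in $[0,1]$, with $\sum_nh_n(1-h_n)\le\nu Q$. There is a vector $h^*$ with entries in $\{0,1\}$ such that

$$\|\mathbf B(h^*-h)\|_\infty\le1+C\nu^{1/4}\sqrt Q,$$

where $C$ is an absolute constant.

This is a matrix version of the rounding lemma of [8], and it rests on [11], [12]. Appendix B includes the proof for completeness.

*Proof of Theorem 2:* Fix $0<\epsilon<1$, and apply Lemmas 1 and 2 with this $\epsilon$. The mean of $f$ is $\bar f=Q^{-1/2}\mathcal Cf(0)=O(Q^{-1/2})$. Put

$$h=J/Q+(1-\epsilon)(f-\bar f).$$

For large $Q$ this symmetric signal has values in $[0,1]$. Its sum is $J$, and $|\mathcal Ch(k)|\le\sigma+\epsilon$ for $1\le k<Q$. Moreover,

$$\frac1Q\sum_nh(n)(1-h(n))\le\sigma^2-(1-\epsilon)^2(\sigma^2-2\epsilon)+o(1)\le3\epsilon.$$

Apply Lemma 3 to the matrix $\cos(\pi(2n+1)k/Q)$, with rows $0\le k<Q$ and columns $0\le n<\lfloor Q/2\rfloor$. Extend the resulting set symmetrically, omitting the middle point if $Q$ is odd. Each cosine sum of this set differs from that of $h$ by at most

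$$E=3+2C(3\epsilon)^{1/4}\sqrt Q.$$

The size of the set is even, and the row $k=0$ shows that it is within $E$ of $J$. Adding or deleting at most $E/2$ symmetric pairs makes the size exactly $J$. This changes each sum by at most $E$.

The left side of (7) is therefore at most $(\sigma+\epsilon)\sqrt Q+2E$ for all large $Q$. Since $\epsilon$ is arbitrary, the theorem follows. ∎

## V. Minimal Coherence

**Theorem 3:** Fix $0<\rho<1$, and let $N\to\infty$ with $M/N\to\rho$. Then

$$\min_{|\mathbf M|=M}\mu^{\rm II}=(\sqrt2+o(1))\,\mu_W,\qquad \min_{|\mathbf M|=M}\mu^{\rm IV}=(1+o(1))\,\mu_W.$$

The same relations hold for $\bar\mu^{\rm II}$ and $\bar\mu^{\rm IV}$.

*Proof:* In this regime $\mu_W=(1+o(1))\sigma\sqrt N/M$, which tends to zero.

For the DCT-II, the lower bounds are given by Theorem 1. Apply Theorem 2 with $Q=2N$ and $J=2M$, and take $\mathbf M=\mathbf S\cap\{0,\dots,N-1\}$. The sum in (7) equals $2Mc_k$, so

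$$|c_k|\le(1+o(1))\,\mu_W/\sqrt2,\qquad 1\le k<2N.$$

The upper bound for $\mu^{\rm II}$ follows from (3).

For the DCT-IV, apply Theorem 2 with $Q=N$ and $J=2\lfloor M/2\rfloor$. Take $\mathbf M=\mathbf S$, with one further position if $M$ is odd. Since $\theta_{N-1-n}=\pi-\theta_n$, we have $|c_j|\le1/M$ for odd $j$. For even $j$ with $2\le j\le2N-2$, (7) gives $|c_j|\le(1+o(1))\mu_W$. The two indices in (4) have opposite parity, so $\mu^{\rm IV}\le(1+o(1))\mu_W$.

In both constructions $R_{kk}=1+o(1)$ uniformly in $k$. The upper bounds therefore hold for $\bar\mu$ as well.

It remains to bound the DCT-IV from below. For $\bar\mu^{\rm IV}$ this is the Welch bound. For $\mu^{\rm IV}$, note that $R^{\rm IV}$ is $N/M$ times an orthogonal projection of rank $M$. Its trace is $N$, and its squared entries sum to $N^2/M$. By (2), (4), and (5),

$$\sum_kR_{kk}^2=N+\sum_{k=0}^{N-1}c_{2k+1}^2\le N+\frac{N-M}M.$$

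The squared off-diagonal entries thus sum to at least $(N-1)(N-M)/M$. This gives $\mu^{\rm IV}\ge\mu_W\sqrt{1-1/N}$. ∎

With optimal positions, the largest sparsity certified by the coherence condition is consequently asymptotic to $\sqrt{M/(8(1-\rho))}$ for the DCT-II. For the DCT-IV it is larger by the factor $\sqrt2$.

*Example 2:* Let $\mathbf M$ be the set of positive coefficients of a polynomial from [8]. Then $M=N/2+O(\sqrt N)$. Bounding each cosine sum by the maximum modulus gives $|c_j|\le(1+o(1))/\sqrt N$ for $1\le j<N$, and hence $\mu^{\rm II}\le(2+o(1))/\sqrt N$. By Theorem 3, the minimum at this ratio is $(\sqrt2+o(1))/\sqrt N$.

## VI. Conclusion

At every fixed sampling ratio in $(0,1)$, the least coherence of a partial DCT-II matrix is asymptotically $\sqrt2$ times the Welch bound, while the DCT-IV approaches the bound itself. The difference comes from parity. An entry of the DCT-II Gram matrix combines two cosine sums of equal parity, and both relative signs occur. An entry of the DCT-IV Gram matrix combines sums of opposite parity, and a symmetric pattern cancels one of them.

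The construction proves existence only. It gives no rate of convergence and no practical design for short audio frames. The minimum for $M=o(N)$ is not determined here.

## Appendix A: Proof of Lemma 2

Fix $0<\delta<1$. All limits refer to $Q\to\infty$, with $F$, $G$, and $\delta$ fixed.

*Reduction to a prime modulus:* Let $p$ be the largest prime below $Q$, and put $r=Q-p$. Then $r>0$, and $r/p\to0$ by the prime number theorem. Write $e_p(x)=e(x/p)$ for $x\in\mathbb F_p$. Divisions inside $e_p$ are taken in $\mathbb F_p$. Let $\psi$ be the odd function on $\mathbb T$ with $\psi(0)=0$ and $\psi(x)=x-\frac12$ for $0<x<1$.

We will construct an even real function $f_0$ on $\mathbb F_p$ with $f_0(0)=0$, and set

$$f(n)=f(Q-1-n)=f_0\Big(n+\frac{p+1}2\Big),\qquad 0\le n\le\frac{p-3}2,$$

with $f=0$ elsewhere. Then $\sum f^2=\sum f_0^2$.

As in nonuniform Fourier algorithms [13], write $kp/Q=y+\beta$, with $y\in\mathbb Z$ and $|\beta|\le\frac12$. For $x=n+(p+1)/2$ we have $\psi(x/p)=(2n+1)/(2p)$. It follows that

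$$\mathcal Cf(k)=(-1)^y\sqrt{p/Q}\;T(y,\beta),\qquad T(y,\beta)=\frac1{\sqrt p}\sum_{x\in\mathbb F_p}f_0(x)\,e_p(xy)\,e\big(\beta\psi(x/p)\big). \tag{10}$$

Since $k=(y+\beta)(1+r/p)$ is an integer,

$$\operatorname{dist}(\beta+ry/p,\ \mathbb Z)\le r/p. \tag{11}$$

It suffices to bound $T$ under (11). This condition is unchanged when $(y,\beta)$ is replaced by $(-y,-\beta)$.

*Choice of the parameters:* Let $V=(V_1,\dots,V_d)$ be indeterminates, and put

$$\tau_a=a\cdot V,\qquad \mathcal R=\mathbb Z[V_1,\dots,V_d,\ \tau_a^{-1}:a\in A].$$

The linear forms $\tau_a$ are primitive and pairwise nonproportional. Hence they freely generate a multiplicative group $\Gamma\cong\mathbb Z^{|A|}$, which does not contain $-1$. By Gauss's lemma, $\mathcal R\cap\mathbb Q=\mathbb Z$.

A point $v\in\mathbb F_p^d$ with all $a\cdot v\ne0$ defines a ring homomorphism $\mathcal R\to\mathbb F_p$. In expressions over $\mathbb F_p$, an element of $\mathcal R$ stands for its value at $v$. For $s\in\mathbb F_p^*$, define

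$$\gamma_a=p^{-1/2}\sum_{z\in\mathbb F_p}e_p(-s\tau_az^2/2).$$

This Gauss sum equals $\chi(s\tau_a)$ times a unimodular number depending only on $p$, where $\chi$ is the Legendre symbol.

We claim that $v$, $s$, and $b\in\mathbb F_p^d$ can be chosen for each large $Q$ with the following properties.

- **(P1)** For each fixed nonzero $(g,g')\in\mathcal R^2$, we have $g-rsg'\ne0$ in $\mathbb F_p$ for all large $Q$.
- **(P2)** For each fixed $g\in\mathcal R$ and each $i$, the values of $e_p$ at $rg$, $g/(2s)$, $r^2sg/2$, $b_ig/s$, and $rb_ig$ tend to $1$.
- **(P3)** For each $a\in A$, we have $\gamma_a\,e_p\big((a\cdot b)^2/(2s\tau_a)\big)\to m_a$.

We use Weil's bound in the following form [14], [15]. Let $P$ be a polynomial and $\Omega$ a nonconstant rational function over $\mathbb F_p$, both of degree at most $D<p$. Then

$$\Big|\sum_x\chi(P(x))\,e_p(\Omega(x))\Big|\le C_D\sqrt p,$$

with the poles omitted. In a fixed number of variables and for bounded degrees, the corresponding average is therefore $O(p^{-1/2})$. Indeed, for large $p$ some partial derivative of $\Omega$ is nonzero. It remains defined and nonzero as a rational function on all but a fraction $O(1/p)$ of the lines in that direction.

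Take a finitely generated additive subgroup of $\mathcal R$ containing $1$. Since $\mathcal R\cap\mathbb Q=\mathbb Z$, it has a basis $g_0=1,g_1,\dots,g_n$. Consider six families of rational functions of $(v,s,b)$:

$$rg_j\ \ (j\ge1);\qquad \frac{g_j}{2s},\ \ \frac{r^2sg_j}2,\ \ \frac{b_ig_j}s,\ \ rb_ig_j\ \ (j\ge0);\qquad \frac{(a\cdot b)^2}{2s\tau_a}\ \ (a\in A). \tag{12}$$

Every fixed nontrivial integer combination of these functions is nonconstant modulo large $p$. The six families have the distinct degrees

$$(0,0),\ (-1,0),\ (1,0),\ (-1,1),\ (0,1),\ (-1,2)$$

in $(s,b)$, so they can be examined separately. For the first five, $r\ne0$ in $\mathbb F_p$, and $1,g_1,\dots,g_n$ remain linearly independent modulo large $p$. The members of the sixth family have poles on distinct hyperplanes $a\cdot v=0$.

Now choose $(v,s,b)$ uniformly at random, subject to $s\prod_a\tau_a\ne0$. Apply $e_p$ to each function in (12), and multiply the members of the last family by $\gamma_a$. By Weil's bound, every fixed nontrivial monomial in the resulting unimodular numbers and their inverses has mean $O(p^{-1/2})$. By Weyl's criterion, these numbers become jointly equidistributed.

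For large $Q$, a proportion of the parameters bounded away from zero therefore brings the first five families within any fixed distance of $1$, and the last family within that distance of $(m_a)$. Any finite list of the conditions (P1) excludes only a proportion $O(1/p)$. The omitted value $e_p(rg_0)=e(r/p)$ tends to $1$, and the expressions in (P2) are additive in $g$. Since $\mathcal R$ is countable, a diagonal choice proves the claim.

*Transform of a windowed quadratic phase:* Let $X$ be the compact metrizable group of pairs $(\xi,\eta)$ of additive homomorphisms $\mathcal R\to\mathbb T$. Define $\iota:\mathbb F_p\to X$ by

$$\iota z=(\xi,\eta),\qquad \xi(g)=gz/p,\qquad \eta(g)=-rsgz/p.$$

Call a function $\Psi$ on $X$ *smooth* if it is a $C^\infty$ function of finitely many coordinates $\xi(g)$, $\eta(g')$. It then has an absolutely convergent expansion in the characters $e(\xi(g)+\eta(g'))$. At $\iota z$, such a character equals $e_p(\omega z)$ with $\omega=g-rsg'$.

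For a fixed smooth $\Psi$, property (P1) and the modulus of a Gauss sum give

$$\frac1p\sum_z\Psi(\iota z)\to\int_X\Psi,\qquad \frac1p\sum_z\Psi(\iota z)\,e_p(qz^2+q'z)=O(p^{-1/2})\quad(q\ne0). \tag{13}$$

Put $\ell=a\cdot b$. We also have, uniformly in $\zeta\in\mathbb F_p$,

$$\frac1{\sqrt p}\sum_z\Psi(\iota z)\,e_p\Big(-\frac{s\tau_az^2}2+\ell z+s\tau_az\zeta\Big)=m_a\Psi(\iota\zeta)\,e_p\Big(\frac{s\tau_a\zeta^2}2+\ell\zeta\Big)+o(1). \tag{14}$$

To prove this, first let $\Psi$ be a character. Completing the square gives (14) without an error term, but with $m_a$ replaced by $\gamma_ae_p((\ell+\omega)^2/(2s\tau_a))$. This factor is unimodular and independent of $\zeta$. In the expansion

$$\frac{(\ell+\omega)^2}{2s\tau_a}=\frac{\ell^2}{2s\tau_a}+\frac{\ell g}{s\tau_a}-\frac{r\ell g'}{\tau_a}+\frac{g^2}{2s\tau_a}-\frac{rgg'}{\tau_a}+\frac{r^2sg'^2}{2\tau_a},$$

the first term is governed by (P3) and all the others by (P2). Thus the factor tends to $m_a$.

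Dominated convergence over the expansion of $\Psi$ now proves (14). The error is also uniform over families $\Psi_\beta$, $|\beta|\le\frac12$, that are jointly smooth in $\beta$ and a fixed set of coordinates. Their Fourier coefficients have a common summable bound.

*Construction of the window:* For $t=\prod_a\tau_a^{n_a}\in\Gamma$, put $|t|=\max_a|n_a|$. Let

$$\Phi=\{t\in\Gamma:|t|\le L\},\qquad \lambda(t)=\max\big(0,\min(1,\delta(L-|t|))\big).$$

Fix the integer $L$ so large that $\sum_t\lambda(t)^2\ge(1-\delta)|\Phi|$. For all $t\in\Gamma$ and $a\in A$,

$$|\lambda(\tau_at)-\lambda(t)|\le\delta,\qquad \lambda(t)\ne0\ \Rightarrow\ \tau_a/t\in\Phi. \tag{15}$$

The group $\pm\Gamma$ acts on $X$ by $(t\xi)(g)=\xi(tg)$ and $(t\eta)(g)=\eta(tg)$. These maps are measure-preserving homeomorphisms, and $\iota(tz)=t\,\iota z$. For $g\ne0$, the coordinates $\xi(g)$ and $\eta(g)$ are uniform on $\mathbb T$, because $\mathcal R$ is torsion-free. A fixed point of $t\ne1$ satisfies $\xi(t-1)=0$. Hence the action is free outside a null set.

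The Rokhlin lemma [16] states that, for a free measure-preserving action of $\mathbb Z^n$ on a standard probability space and any box in $\mathbb Z^n$, some measurable set has disjoint translates by the box with total measure above $1-\delta$. Apply it to $\Gamma$ acting on $X/\{\pm1\}$, and make a Borel choice of representatives. We obtain a set $B\subset X$ such that the $2|\Phi|$ sets $\pm tB$, $t\in\Phi$, are disjoint and have total measure above $1-\delta$.

By regularity, $B$ may be taken compact. It then has an open neighborhood $O$ whose translates $\pm tO$ are still disjoint. There is a smooth $w_1:X\to[0,1]$ equal to $1$ on $B$ and to $0$ outside $O$. To obtain it, approximate a Urysohn function within $1/4$ by a real trigonometric polynomial, and compose with a smooth step function.

The following functions will compensate for the factor $e(\beta\psi)$ in (10). For $t\in\Phi$, put $\alpha_t=\psi(\xi(t))$. Let $\Lambda\subset\mathcal R$ be the additive group generated by the elements $t$ and $V_i/t$, for $t\in\Phi$ and $1\le i\le d$. Fix a basis of $\Lambda$. Let $\tilde\eta:\Lambda\to\mathbb R$ be the additive map whose value at each basis element $g$ is the representative of $\eta(g)$ in $[0,1)$. Then

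$$\tilde\eta(g)\equiv\eta(g)\pmod 1,\qquad g\in\Lambda.$$

The functions $\alpha_t$ and $\tilde\eta(g)$ on $X$ are smooth except where one of finitely many uniformly distributed coordinates is zero. For each of these coordinates, multiply $w_1$ by a smooth cutoff with values in $[0,1]$ that vanishes near zero and equals $1$ outside a short arc. For short enough arcs, the product $w$ satisfies

$$0\le w\le1,\qquad w=0\text{ outside }O,\qquad 2|\Phi|\int_Xw^2>1-\delta. \tag{16}$$

The product of $w$ with any $C^\infty$ function of finitely many $\alpha_t$ and $\tilde\eta(g)$ is smooth. None of these functions on $X$ depends on $Q$.

*The signal and its energy:* Let $Z=\{z\in\mathbb F_p:w(\iota z)\ne0\}$. The sets $\pm tZ$, $t\in\Phi$, are pairwise disjoint, and in particular $0\notin Z$. Define

$$H_t(z)=\frac{bz-svz^2/2}{p}-\alpha_t\,\tilde\eta(V/t)\ \in\mathbb T^d.$$

The numerator is computed in $\mathbb F_p^d$. The second term is evaluated at $\iota z$, with $\tilde\eta$ applied to each coordinate. Put

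$$f_0(\pm tz)=\lambda(t)\,w(\iota z)\,F(H_t(z)),\qquad t\in\Phi,\ z\in Z,$$

and $f_0=0$ elsewhere. This function is even, vanishes at $0$, and has values in $[-\rho,1-\rho]$.

Expand $F^2$ in its finite Fourier series. A nonzero frequency $a'$ contributes to $w(\iota z)^2F(H_t(z))^2$ a smooth function times a quadratic phase. The leading coefficient of that phase is $-s(a'\cdot v)/2$, which is nonzero for large $Q$ by (P1). Hence (13) and (16) give

$$\frac1p\sum_xf_0(x)^2\ \to\ 2\|F\|_2^2\sum_t\lambda(t)^2\int_Xw^2\ \ge\ (1-\delta)^2\|F\|_2^2. \tag{17}$$

*Bound for the transform:* Let $(y,\beta)$ satisfy (11), with $|\beta|\le\frac12$. Pairing $x=tz$ with $-x$ in (10), and using $\psi(tz/p)=\alpha_t(\iota z)$, we get

$$T(y,\beta)=2\operatorname{Re}U(y,\beta)+2\operatorname{Re}U(-y,-\beta), \tag{18}$$

where

$$U(y,\beta)=\sum_{a\in A}\sum_{t\in\Phi}\kappa_a\lambda(t)I_{a,t},\qquad I_{a,t}=\frac1{\sqrt p}\sum_zw(\iota z)\,e\big(a\cdot H_t(z)+\beta\alpha_t(\iota z)\big)\,e_p(tzy).$$

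Fix $a$ and $t$ with $\lambda(t)\ne0$. Put $t'=\tau_a/t\in\Phi$ and $\zeta=y/(st')$. Then $tzy=s\tau_az\zeta$ and $a\cdot\tilde\eta(V/t)=\tilde\eta(t')$. Thus $I_{a,t}$ is the left side of (14) for the smooth family

$$\Psi_\beta=w\,e\big(\alpha_t(\beta-\tilde\eta(t'))\big).$$

At the point $\iota\zeta$ we have $\tilde\eta(t')\equiv-ry/p\pmod1$. By (11), $\beta-\tilde\eta(t')$ is within $r/p$ of an integer $j$. This integer depends on $t'$, $y$, and $\beta$, but not on $a$.

If $w(\iota\zeta)\ne0$, then $\alpha_t(\iota\zeta)\equiv t\zeta/p-\frac12\pmod 1$. Since $|\alpha_t|\le\frac12$, we obtain in all cases

$$\Psi_\beta(\iota\zeta)=(-1)^j\,w(\iota\zeta)\,e_p(jt\zeta)+O(r/p).$$

For fixed $t'$, the element $t=(a\cdot V)/t'$ is linear in $a$. Therefore (14) yields

$$I_{a,t}=(-1)^jm_a\,w(\iota\zeta)\,e(a\cdot H')+o(1),\qquad H'=\frac{b\zeta+sv\zeta^2/2+j\zeta v/t'}{p}\in\mathbb T^d,$$

uniformly in $(y,\beta)$. Like $j$ and $\zeta$, the point $H'$ does not depend on $a$ once $t'$ is given.

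The number of pairs $(a,t)$ is fixed. Grouping them by $t'$ gives

$$2\operatorname{Re}U(y,\beta)=\sum_{t'\in\Phi}(-1)^jw(\iota\zeta)\Big[2\operatorname{Re}\sum_{a\in A}\lambda(\tau_a/t')\,m_a\kappa_a\,e(a\cdot H')\Big]+o(1).$$

By (15), the bracket differs from $\lambda(1/t')G(H')$ by at most $2\delta\sum_a|\kappa_a|$.

The term with index $t'$ vanishes unless $y/s\in t'Z$. In the same formula for $U(-y,-\beta)$, it vanishes unless $y/s\in-t'Z$. All these sets are disjoint, so at most one term in (18) is nonzero. Consequently,

$$|T(y,\beta)|\le\|G\|_\infty+2\delta\sum_{a\in A}|\kappa_a|+o(1). \tag{19}$$

Choose $\delta$ small in terms of $\epsilon$ and $F$. Since $p/Q\to1$, the lemma follows from (10), (17), and (19). ∎

## Appendix B: Proof of Lemma 3

Spencer's theorem [11] states that a matrix $\mathbf B'$ with $Q$ rows, $1\le m\le Q$ columns, and entries in $[-1,1]$ admits a sign vector $\varepsilon$ with

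$$\|\mathbf B'\varepsilon\|_\infty\le C_0\sqrt{m\log(2Q/m)}\le C_1(mQ)^{1/4},$$

where $C_0$ and $C_1$ are absolute constants.

Whenever $h_n>\frac12$, replace $h_n$ by $1-h_n$ and negate the corresponding column. We may then assume that $\sum_nh_n\le2\nu Q$. Round every entry down to a multiple of $2^{-L}$, where $2^L\ge Q$. This changes each entry of $\mathbf Bh$ by at most $1$.

For $j=L,L-1,\dots,1$, consider the entries that are odd multiples of $2^{-j}$. There are at most $2^{j+1}\nu Q$ of them. Take Spencer's signs for their columns, and reverse all of them if their sum is positive. Add $2^{-j}$ times these signs to the entries. All entries become multiples of $2^{-j+1}$ and stay in $[0,1]$, and their sum does not increase.

The final vector is binary. The total change in each entry of $\mathbf Bh$ is at most

$$1+C_1\sum_{j\ge1}2^{-j}(2^{j+1}\nu)^{1/4}\sqrt Q\le1+C\nu^{1/4}\sqrt Q.\qquad∎$$

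## References

[1] L. Stanković and M. Brajović, "Analysis of the reconstruction of sparse signals in the DCT domain applied to audio signals," *IEEE/ACM Trans. Audio, Speech, Lang. Process.*, vol. 26, 2018.

[2] D. L. Donoho and M. Elad, "Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell_1$ minimization," *Proc. Natl. Acad. Sci.*, vol. 100, pp. 2197–2202, 2003.

[3] L. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Trans. Inf. Theory*, vol. 20, pp. 397–399, 1974.

[4] P. Xia, S. Zhou, and G. B. Giannakis, "Achieving the Welch bound with difference sets," *IEEE Trans. Inf. Theory*, vol. 51, pp. 1900–1907, 2005.

[5] G. Xu and Z. Xu, "Compressed sensing matrices from Fourier matrices," arXiv:1301.0373.

[6] M. Thill and B. Hassibi, "Low-coherence frames from group Fourier matrices," arXiv:1509.05739.

[7] N. J. Myers, "Two-dimensional Fourier compressed sensing under a fixed readout budget per channel," arXiv:2607.03611.

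[8] OpenAI, "Asymptotically minimal maxima of real Littlewood polynomials," preprint, github.com/openai/math, Sept. 2026.

[9] N. M. Katz, *Gauss Sums, Kloosterman Sums, and Monodromy Groups*, Princeton Univ. Press, 1988.

[10] A. Rojas-León, "Equidistribution and independence of Gauss sums," arXiv:2207.12439.

[11] J. Spencer, "Six standard deviations suffice," *Trans. Amer. Math. Soc.*, vol. 289, pp. 679–706, 1985.

[12] L. Lovász, J. Spencer, and K. Vesztergombi, "Discrepancy of set-systems and matrices," *European J. Combin.*, vol. 7, pp. 151–160, 1986.

[13] D. Ruiz-Antolín and A. Townsend, "A nonuniform fast Fourier transform based on low rank approximation," *SIAM J. Sci. Comput.*, vol. 40, 2018.

[14] A. Weil, "On some exponential sums," *Proc. Natl. Acad. Sci.*, vol. 34, pp. 204–207, 1948.

[15] T. Cochrane and C. Pinner, "Using Stepanov's method for exponential sums involving rational functions," *J. Number Theory*, vol. 116, pp. 270–292, 2006.

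[16] Y. Katznelson and B. Weiss, "Commuting measure-preserving transformations," *Israel J. Math.*, vol. 12, pp. 161–173, 1972.
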